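# How Far Can Vicinity Information Carry a Label? The Minimax Risk of Classification under Covariate Shift without Support Containment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labels can be transferred outside the support of a source distribution when the Bayes classifier tends to agree on points in a common vicinity. Existing analyses give sufficient conditions for such transfer. We determine its minimax risk for every pair of source and target marginals, up to polylogarithmic changes in the problem parameters. The result covers pairwise vicinities under an arbitrary noise condition and arbitrary vicinities under bounded noise. It depends on neither the dimension nor the distance between the supports. Under bounded noise, the risk is a small-set expansion profile, which gives a converse to expansion-based theories of label propagation. Under heavier noise, a second obstruction appears: rare label flips on nested regions can cancel the evidence in the sample. This changes polynomial rates. On finite graphs with a known lower bound on the margin, we also give a near-optimal polynomial-time classifier.

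## 1 Introduction

Under covariate shift, a learner receives labels mostly or entirely from a source distribution $P$ and is tested on a target distribution $Q$ with the same conditional label law. Nonparametric theory usually measures the difficulty by the source mass of small balls around target points (Kpotufe and Martinet, 2021; Pathak et al., 2022). These measures are infinite when the target leaves the source support.

Fujikawa et al. (2024) observed that classification can survive this. A target point may borrow its label from any source point in a *vicinity* on which the Bayes label is constant. Their measure allows one such step, and they leave distant supports as an open direction. Work on label propagation uses many steps, assuming that the data consist of well-expanding components and that an informative teacher is available (Wei et al., 2021; Cai et al., 2021).

These results provide sufficient conditions. They leave open how accurately *any* method can label a given target from a given source and given vicinities. We answer this question.

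**The dissimilarity measure and contributions.** Suppose the Bayes classifier is non-constant on vicinities of total weight at most $B$. We call a region *maskable* if it can be divided into nested pieces that carry little label information and are cheap to flip. Flipping a piece that contains $k$ labels of margin $t$ is charged roughly

$$t\sqrt{1+k}\ \times\ (\text{weight of the vicinities crossing its boundary}).$$

Our dissimilarity $\Delta$ is the largest target mass that is maskable within budget $B$.

- We characterize the risk for each pair of marginals, rather than for the worst pair in a class.

  **Theorem 1 (Informal).** *Up to polylogarithmic changes in the parameters, the minimax probability of disagreeing with the Bayes classifier on the target is of order $\Delta$.*

- Under bounded noise, we show that small-set expansion is both necessary and sufficient for transfer. Bounds of the one-step and expansion types follow as special cases.
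- We compute new rates. For example, learning one dominant label at margin $\gamma$ in dimension $d$ requires about $\gamma^{-2}+(B/\gamma)^d$ labels, rather than $\gamma^{-2}$.
- We give a polynomial-time classifier for finite graphs that does not need to know $B$.

Appendix A contains the proofs not given in the main text.

## 2 Preliminaries

**Notations.** The input space $\mathcal X$ is an arbitrary measurable space. All sets and functions are measurable. The letters $c,C$ denote positive constants, universal unless stated otherwise.

### 2.1 Classification under Covariate Shift

Labels lie in $\{-1,1\}$. The distributions $P$ and $Q$ have marginals $P_X,Q_X$ and a common regression function $f(x)=\mathbb E[Y\mid X=x]$. We assume $f$ never vanishes, so the Bayes classifier $\sigma_f=\operatorname{sign}f$ is unambiguous. We call $|f|$ the margin.

The learner observes $n_P$ examples from $P$ and $n_Q$ from $Q$, all independent, where $n=n_P+n_Q\ge2$. We allow $n_Q=0$. Write

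$$S=(n_PP_X+n_QQ_X)/n,\qquad \mu=nS.$$

### 2.2 Vicinities and Noise

**Definition 1 (Vicinity system).** A vicinity system is a $\sigma$-finite measure $\nu$ on nonempty sets $V\subseteq\mathcal X$ for which the events $\{V\cap A\ne\emptyset\}$ are measurable. A set $A$ *splits* $V$ if $V$ meets both $A$ and $A^c$. Put

$$\operatorname{cut}(A)=\nu\{V:A\text{ splits }V\},\qquad \operatorname{cut}(\sigma)=\operatorname{cut}(\{\sigma=1\}).$$

If a Boolean combination of sets splits $V$, then one of those sets does. We use this repeatedly.

There are two standard examples. If $V=\{X,X'\}$, where $X'$ is a random augmentation of $X$, then $\operatorname{cut}(\sigma)$ is the probability that augmentation changes the label. If $V$ is a whole neighborhood of a random $X$, it is the consistency error of Wei et al. (2021).

**Definition 2 (The class).** Let $B\ge0$ and let $M:(0,1]\to[0,\infty)$ be nondecreasing. The class $\mathcal F(B,M)$ consists of all $f$ satisfying

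$$\operatorname{cut}(\sigma_f)\le B,\qquad S(|f|<t)\le M(t)\quad\text{for all }t\in(0,1].$$

Tsybakov's condition is $M(t)=C_\beta t^\beta$. Bounded (Massart) noise with margin $\gamma$ is $M_\gamma(t)=\mathbb 1\{t>\gamma\}$, and $M_1$ means noiseless labels. No smoothness of $f$ is assumed.

### 2.3 Minimax Risk

We study

$$R(B,M)=\inf_{\hat\sigma}\ \sup_{f\in\mathcal F(B,M)}\ \mathbb E\,Q_X(\hat\sigma\ne\sigma_f).$$

The learner may be randomized and may use $P_X,Q_X,\nu,B,M$. This models abundant unlabeled data.

The excess error is $\int|f|\mathbb 1\{\hat\sigma\neq\sigma_f\}\,dQ_X$, so $R$ bounds the minimax excess error from above. The two are equal when $S$ and $Q_X$ are mutually singular, because we can then set $|f|=1$ on the target without changing the sample.

## 3 Main Result

**Masks.** A family of sets is *laminar* if any two members are disjoint or nested. The *core* $U^\circ$ of a member $U$ is $U$ minus all members strictly contained in it. The cores of a finite laminar family partition its union.

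**Definition 3 (Mask dissimilarity).** Let $m>0$. Take a finite laminar family with union $D$, and assign each member a number $t_U\in(0,1]$. Set

$$p_U=t_U\sqrt{1+mS(U^\circ)}.$$

This is an *$(m,B,M)$-mask of $D$* if

$$\sum_{U\ni x}p_U\le4\quad\text{for all }x,\tag{load}$$

$$\operatorname{cut}(D)+\int\min\Big\{1,\sum_{U\text{ splits }V}p_U\Big\}\,\nu(dV)\le B,\tag{cost}$$

$$\sum_{U:\,t_U<t}S(U^\circ)\le M(t)\quad\text{for all }t\in(0,1].\tag{noise}$$

Define $\Delta(m,B,M)$ as the supremum of $Q_X(D)$ over all sets $D$ that have such a mask.

The quantity $\Delta$ is nonincreasing in $m$ and nondecreasing in $B$ and $M$.

To interpret $p_U$, suppose a core receives $k$ labels. A margin of $1/\sqrt{1+k}$ is barely detectable there. An opposite label of that margin, used with probability about $t\sqrt{1+k}$, cancels a signal of size $t$ on average. Thus $p_U$ is roughly the probability with which $U$ must be flipped.

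**The characterization.** Let $\gamma=\sup\{t:M(t)=0\}$, with $\sup\emptyset=0$, and put

$$\kappa=\min\Big\{\sup_V|V|,\ 1/\gamma\Big\}.$$

**Theorem 2.** *There is a universal constant $C$ such that, for all $P_X,Q_X,\nu,n_P,n_Q,B,M$,*

$$R(B,M)\ \ge\ \frac13\,\Delta\Big(Cn\ln^2n,\ \frac{B}{C\ln n},\ M\Big).$$

*If $\kappa<\infty$, then for every $\delta\in(0,1)$,*

$$R(B,M)\ \le\ 4\,\Delta\Big(\frac{n}{C\ln(n/\delta)},\ C\kappa B\ln^3n,\ CM\ln n\Big)+\delta.$$

We note three consequences.

1. For pairwise vicinities, $\kappa\le2$ under every noise condition. For arbitrary vicinities, $\kappa$ is constant when the margin is bounded below by a constant.
2. Nothing is assumed about supports, densities, dimension or cluster structure.
3. If polylogarithmic changes of the arguments alter $\Delta$ by polylogarithmic factors, the theorem determines the rate up to such factors.

Some logarithmic change of $B$ is unavoidable in the upper bound.

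**Proposition 1.** *For every $n$, there are marginals $P_X=Q_X$ and pairwise vicinities with $R(1,M_1)\ge1/3$ and $\Delta(m,B,M_1)\le B/\log_2(m/16)$ for all $B$ and all $m>16$.*

On finite graphs, the upper bound has an efficient counterpart.

**Theorem 3.** *Let $|\mathcal X|=N\ge2$. Suppose the vicinities are pairs whose weights, after rescaling, are polynomially bounded integers. Let $\ell=\ln(nN/\delta)$. There is a polynomial-time classifier, using only $\nu,S,\gamma,\delta$ and the sample, with the following property. Whenever $|f|\ge\gamma>0$ holds $S$-almost everywhere, with probability at least $1-\delta$,*

$$Q_X(\hat\sigma\ne\sigma_f)\le\Delta\Big(\frac n{C\ell^4},\ C\ell^7\operatorname{cut}(\sigma_f),\ M_\gamma\Big).$$

**Comparisons with Fujikawa et al. (2024) and Cai et al. (2021).** Let $\Phi(\epsilon,B)$ be the supremum of $Q_X(\bigcup_jU_j)$ over finite disjoint families such that every $S(U_j)\le\epsilon$ and the vicinities split by some $U_j$ have total weight at most $B$. This is a small-set expansion profile, with smallness measured by $S$ and total size by $Q_X$.

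**Proposition 2.**

*(a) For every $\gamma\in(0,1]$,*

$$\Phi\Big(\frac1{\gamma^2m},\frac B2\Big)\le\Delta(m,B,M_\gamma)\le\Phi\Big(\frac{16}{\gamma^2m},\frac B\gamma\Big).$$

*(b) If $\nu$ is the law of $V(X)$ for $X\sim Q_X$, and $x\in V(x)$ for all $x$, then*

$$\Phi(\epsilon,B)\le B+\epsilon\int\frac{Q_X(dx)}{S(V(x))}.$$

*(c) Let $(G_i)$ be a finite partition of $\mathcal X$ with $Q_X(G_i)\le aS(G_i)$. Let $W_i$ be the restriction of $(S+Q_X)/2$ to $G_i$. If $\operatorname{cut}(A)\ge\phi\sum_i\min\{W_i(A),W_i(A^c)\}$ for all $A$, then*

$$\Phi(\epsilon,B)\le\frac{16(1+a)B}{\phi}+\sum_{i:\,S(G_i)<2\epsilon}Q_X(G_i).$$

By (a) and Theorem 2, $\Phi$ determines the risk at constant margin. Part (b) is a one-step inverse-mass bound of the kind used by Fujikawa et al. Part (c) has the form of the bound of Cai et al., with labeled examples in place of a teacher.

**Example.** For small margins, the two sides of (a) can be far apart. Let $d\ge2$ and $\mathcal X=\{1/N,\dots,1\}^d$, where $N$ is a multiple of 3 and is sufficiently large relative to the sample size. Give each grid edge weight $N^{1-d}$, so that cut is a discrete perimeter. Let $n_Q=0$.

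**Proposition 3.** *Constants here may depend on $d,\tau,\beta$.*

*(a) Let $P_X$ and $Q_X$ be uniform on opposite corner cubes of side $1/3$. Put $m^*=\gamma^{-2}+(B/\gamma)^d$. Then $\Delta(m,B,M_\gamma)=1$ for $1\le m\le cm^*$, and $\Delta(m,B,M_\gamma)\le CB^{d/(d-1)}$ for $m\ge Cm^*$.*

*(b) Let $Q_X$ be uniform, let $P_X(x)\propto x_1^\tau$ with $\tau\ge0$, and let $M(t)=C_\beta t^\beta$. For fixed $B>0$ and $C_\beta\ge1$, up to polylogarithmic factors,*

$$R(B,M)\asymp n^{-1/\left(d+\tau+d(1+\tau)/\beta\right)}.$$

In (a), the supports are far apart. When $B$ is small, the learner only has to identify the dominant label. If the margin were exactly $\gamma$, a majority vote of $O(\gamma^{-2})$ labels would suffice. When the margin is only known to be at least $\gamma$, more can be needed. For $d=8$ and $B=\sqrt\gamma$, the requirement is $\gamma^{-4}$ up to logarithms.

## 4 Analyses

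The upper bound converts the mistakes of a Bayes learner into a mask. The lower bound converts a mask into a hard prior.

### 4.1 Reduction to Confusable Pairs

Call a finitely supported law $\mathbb P_*$ on pairs $(f,f')\in\mathcal F(B,M)^2$ *$\Lambda$-confusable* if every fixed set $E$ with $\mu(E)\ge\Lambda$ satisfies

$$\mathbb P_*\Big(\Big|\int_E(f-f')\,d\mu\Big|>\sqrt{\Lambda\mu(E)}\Big)\le n^{-4}.\tag{1}$$

For such a pair, write $D=\{f>0>f'\}$.

**Lemma 1.** *Let $\delta<R'<R(B,M)$ and $\Lambda=11\ln(16n^4/\delta)$. There is a $\Lambda$-confusable law under which $Q_X(D)\ge R'/4$ almost surely.*

### 4.2 Bounding via the Dissimilarity Measure

The main step is the following structural result.

**Theorem 4.** *Let $\Lambda\ge1$ and $\kappa<\infty$, and let $\mathbb P_*$ be $\Lambda$-confusable. For some pair in its support, $D$ has an $\big(n/(1024\Lambda),\,C\kappa B\ln^3n,\,CM\ln n\big)$-mask.*

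To prove it, we subdivide one random copy of $D$ using independent copies. Finer subdivisions split more vicinities, but their cells need to be flipped less often, and these two effects balance. We then select cells of small mass from the bottom up. If a region of high margin were left over, its label sums would violate (1).

The upper bound in Theorem 2 follows. Indeed, if $R>\delta$, Lemma 1 and Theorem 4 give a masked set of target mass at least $R'/4$ for every $R'\in(\delta,R)$.

### 4.3 Hiding a Label behind a Mask

Canceling the mean signal is not enough, because a learner could use higher moments. The next lemma cancels the first $K$ moments of the difference at a factor $K$ in flip probability.

**Lemma 2.** *Let $K$ be odd and $t,a\in(0,1]$. There is a random variable $\lambda$ with*

$$t\le|\lambda|\le1,\qquad \Pr(\lambda<0)\le Kt/a,\qquad \mathbb E|\lambda|\le(K+1)t.$$

*Moreover, either $\lambda$ is symmetric, or $|\lambda|\le a$ and its odd moments of order at most $K$ vanish.*

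Appendix A.4 attaches one such variable to each member of a mask, with $K=O(\ln n)$.

### 4.4 An Efficient Classifier

We use the following consequence of Räcke's (2002) decomposition, in the polynomial-time version of Harrelson et al. (2003). There is a rooted tree whose leaves are the points of $\mathcal X$, with at most $h=O(\ln N)$ nodes on each root-to-leaf path. Write $U_v$ for the leaves below $v$, and give the edge above $v$ weight $c_v=\operatorname{cut}(U_v)$. Then every labeling $\sigma$ of the leaves extends to all nodes so that

$$c_T(\sigma)\le C(\ln N)^3\operatorname{cut}(\sigma),\tag{2}$$

where $c_T$ is the total weight of tree edges with differently labeled ends.

Let $C_0$ be a large constant. Put $k=(6C_0\ell/\gamma)^2$ and $p(y)=\min\{1,\gamma\sqrt{1+y}\}$.

1. **Choose voters for each node $u$.** If $\mu(U_u)\le k$, set $w_u=0$. Otherwise, if $u$ is a leaf, set $A_u=U_u$ and $w_u=\infty$. In the remaining case, start with $A=U_u$. While $\mu(A)>k$, choose a proper descendant $v$ with $\mu(A\cap U_v)>0$ that minimizes
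$$\omega=\frac{p(\mu(A\cap U_v))\,c_v}{\mu(A\cap U_v)},$$
record $(A,\omega)$, and remove $U_v$ from $A$. Let $w_u$ be the largest recorded value of $\omega\mu(A)$, and let $A_u$ be the corresponding set.
2. **Vote at each $u$ with $w_u>0$.** Sum the labels observed in $A_u$ upward through the tree. At each proper descendant $v$ with $\mu_v:=\mu(A_u\cap U_v)\ge1$, clip the sum to $[-\theta_v,\theta_v]$, where $\theta_v=\gamma\mu_v+C_0\ell\sqrt{\mu_v}$. Let $y_u$ be the sign of the result, breaking ties arbitrarily.
3. **Propagate.** Minimize $c_T(\hat\sigma)+\sum_{u:w_u>0}w_u\mathbb 1\{\hat\sigma_u\ne y_u\}$ over labelings of the tree by dynamic programming. Output the labels of the leaves.

## 5 Related Work

Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov (2026) obtain minimax rates over classes of source–target pairs. Their source-only guarantees require support containment. Fujikawa et al. (2024) relax this requirement using vicinities derived from Hölder continuity. We isolate the label consistency of those vicinities as the assumption. Vicinal distributions go back to Chapelle et al. (2000), and probabilistic Lipschitzness (Ben-David and Urner, 2014) is a related condition.

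The closest models are those of Wei et al. (2021) and Cai et al. (2021), who prove upper bounds under expansion. HaoChen et al. (2021) bound the error of spectral representations through sparse partitions of an augmentation graph. Minimum cuts were proposed for learning by Blum and Chawla (2001). Guillory and Bilmes (2009) control the error for a fixed set of noiseless labels through the cuts that avoid it. We know of no earlier matching bounds for arbitrary marginals with randomly sampled, noisy labels.

Several of our tools are borrowed. The subdivision in Theorem 4 is min-wise hashing (Broder, 1997), which is closely related to the rounding of Kleinberg and Tardos (2002). Moment matching for lower bounds is due to Lepski et al. (1999), among others. Diakonikolas and Kane (2022) used it with Massart noise for computational lower bounds.

## 6 Conclusion

One geometric quantity describes how far vicinity information can carry labels. Transfer fails on regions that can be cheaply detached from the labeled data, and on regions whose evidence can be canceled by rare flips. Up to logarithms, there is no other obstruction in the settings of Theorem 2.

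**Limitations.** The marginals and vicinities are treated as known, and the general upper bound is nonconstructive. Large vicinities combined with vanishing margins are not characterized sharply. We do not use Hölder continuity, so our results do not replace excess-error rates that rely on it.

## A Missing Proofs

### A.1 Proof of Lemma 1

Identify a randomized learner with its probability of predicting $1$, as a function of the sample and the test point. These functions form a weak-\* compact convex subset of $L^\infty$, taken with respect to the product of the input marginals and counting measure on the labels. For each $f$, the risk is affine and weak-\* continuous. By Sion's minimax theorem, some finitely supported prior has Bayes risk at least $R'$.

Draw $f$ from this prior, draw the sample, and draw $f'$ from the posterior. Then $\sigma_{f'}$ is a randomized learner and $(f,f')$ is exchangeable. Hence $\mathbb E\,Q_X(D)\ge R'/2$, so the event $Q_X(D)\ge R'/4$ has probability at least $\delta/4$. Let $\mathbb P_*$ be the law of $(f,f')$ conditioned on this event.

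Fix $E$ with $\mu(E)\ge\Lambda$. Given $f$, the sum $T=\sum_iY_i\mathbb 1_E(X_i)$ has mean $\int_Ef\,d\mu$ and variance at most $\mu(E)$. Bernstein's inequality gives

$$\Pr\Big(\Big|T-\int_Ef\,d\mu\Big|>\tfrac12\sqrt{\Lambda\mu(E)}\Big)\le2e^{-\Lambda/11}.$$

The same bound holds for $f'$, whose joint law with the sample equals that of $f$. The probability in (1) is therefore at most $16e^{-\Lambda/11}/\delta=n^{-4}$. ∎

### A.2 Proof of Theorem 4

Set $H=\lceil\log_4n\rceil$, so $H+1\le n$. For $0\le j\le H$, put

$$\varepsilon_j=\frac{2^{-j}}{48(H+1)},\qquad k_j=2^j\big\lceil\varepsilon_0^{-1}\ln(20n^3)\big\rceil.$$

Let $q(z)=\mathbb P_*(z\in D)$. On $\{q>0\}$, define

$$b_s(z)=\mathbb P_*\big(f(z)<2^{-s}\mid z\in D\big),\qquad \rho(z,z')=1-\frac{\mathbb P_*(z\in D\text{ and }z'\in D)}{\mathbb P_*(z\in D\text{ or }z'\in D)}.$$

The definition of $\rho$ gives

$$q(z')\ge(1-\rho(z,z'))\,q(z),\qquad \mathbb P_*(z\in D,\ z'\notin D)\le\rho(z,z')\,q(z).\tag{3}$$

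Also, $\operatorname{cut}(D)\le2B$ for every pair.

**Step 1: a hierarchy of partitions.** Draw independent copies $D_0,D_1,\dots$ of $D$. The *$k$-signature* of $z\in\{q>0\}$ is the list of the first $k$ indices $i\ge1$ with $z\in D_i$. Since $D$ takes finitely many values, all signatures are defined almost surely. Partition $D_0$ into *level-$j$ cells* according to the $k_j$-signature. These partitions are finite, and each refines the previous one.

For $V\subseteq\{q>0\}$, let $a_V=\mathbb P_*(V\subseteq D)$ and $a'_V=\mathbb P_*(V\cap D\ne\emptyset)$. The points of $V$ share a $k$-signature exactly when the first $k$ sets that meet $V$ all contain $V$. This has probability $(a_V/a'_V)^k$.

In particular, two points share a $k$-signature with probability $(1-\rho)^k$. The case $k=1$ shows that $\rho$ is a pseudometric. Moreover,

$$\Pr(V\subseteq D_0\text{ and }V\text{ meets two level-}j\text{ cells})=a_V\big(1-(a_V/a_V')^{k_j}\big)\le k_j(a'_V-a_V),$$

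and $\int(a'_V-a_V)\,d\nu\le2B$.

We can therefore fix a realization with the following properties.

1. The $\mu\otimes\mu$-measures of $\{(z,z')\text{ in a common level-}j\text{ cell}:\rho(z,z')>\varepsilon_j\}$ sum over $j$ to at most $1/4$.
2. $\mu(D_0\cap\{q<1/(20n)\})\le1/4$.
3. $\sum_j2^{-j}\nu\{V\subseteq D_0:V\text{ meets two level-}j\text{ cells}\}\le10(H+1)k_0B$.
4. $\int_{D_0}b_s\,d\mu\le5(H+1)\,nM(2^{-s})$ for every $0\le s\le H$.

Indeed, the respective expectations are at most $1/20$, $1/20$, $2(H+1)k_0B$ and $nM(2^{-s})$. By Markov's inequality, each numbered property fails with probability at most $1/5$.

**Step 2: selecting the mask.** Initially, all points of $D_0$ are *pending*. Run stages $s=0,\dots,H$. In stage $s$, examine the levels $j=s,s-1,\dots,0$ in this order. Select a level-$j$ cell $U$ if its pending part is nonempty and has $\mu$-mass at most $64\Lambda4^{s-j}$. Set $t_U=\min\{1,2^{1-s}\}$ and declare its points no longer pending.

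The selected cells form a laminar family. The core of each is its pending part at the time of selection. After stage $s$, every level-$j$ cell with $j\le s$ has a pending part that is either empty or of mass greater than $64\Lambda4^{s-j}$. Nothing is pending after stage $H$, so the family has union $D_0$.

**Step 3: pending regions have low margin.** Let $A$ be the nonempty pending part of a level-0 cell after stage $s$. We claim that

$$\mu(A)\le8\int_Ab_s\,d\mu.\tag{4}$$

Write $t=2^{-s}$. The nonempty pending parts $A_v\subseteq A$ of cells at levels $j(v)\le s$ form a tree with root $A$. Their masses $\mu_v$ exceed $64\Lambda$ and satisfy

$$\sqrt{\Lambda\mu_v}\le t\,2^{j(v)}\mu_v/8.\tag{5}$$

By property 1 and averaging, we can choose centers $x_v\in A_v$ so that the sets $\{z\in A_v:\rho(z,x_v)>\varepsilon_{j(v)}\}$ have total mass at most $1/4$. Call $z\in A$ *regular* if it lies in none of these sets and $q(z)\ge1/(20n)$. The irregular points have mass at most $1/2$, so each $A_v$ contains a regular point.

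Let $x$ be the center of the root. By the triangle inequality through a regular point, each nonroot center $x_v$ is within $3\varepsilon_{j(v)}$ of its parent's center and within $2\varepsilon_0$ of $x$. Hence (3) gives

$$q(x)\ge\frac1{40n},\qquad q(y)\le2q(x)\quad\text{for every center or regular point }y.\tag{6}$$

The tree is now fixed. Draw a fresh pair from $\mathbb P_*$, conditioned on $x\in D$. There are at most $n^2/64$ nodes. By (1) and (6), with conditional probability at least $1/2$,

$$\Big|\int_{A_v}(f-f')\,d\mu\Big|\le\sqrt{\Lambda\mu_v}\quad\text{for all }v.\tag{7}$$

Let $\mathcal C$ be the set of topmost nodes whose centers lie outside $D$. It excludes the root. Put $W=A\setminus\bigcup_{v\in\mathcal C}A_v$. On the event (7), additivity and (5) give

$$\int_W(f-f')\,d\mu\le\frac t8\Big(\mu(A)+\sum_{v\in\mathcal C}2^{j(v)}\mu_v\Big).$$

On the other hand, $f-f'\ge f>0$ on $D$, and $f-f'\ge-2$ everywhere. Therefore

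$$\int_W(f-f')\,d\mu\ge t\mu(W)-3\mu(W\setminus D)-t\mu(A\cap D\cap\{f<t\}).$$

Since $1+2^j/8\le2^j$ for $j\ge1$, these inequalities imply that, on (7),

$$\frac78\mu(A)\le\sum_{v\in\mathcal C}2^{j(v)}\mu_v+\frac3t\mu(W\setminus D)+\mu(A\cap D\cap\{f<t\}).\tag{8}$$

We bound the conditional expectations of the three nonnegative terms using (3) and (6).

- If $v\in\mathcal C$, its parent's center is in $D$ and its own is not. This has conditional probability at most $6\varepsilon_{j(v)}$. The first term has expectation at most $6H\varepsilon_0\mu(A)$.
- If $z\in W\setminus D$, the center of its level-$s$ node is in $D$. For regular $z$, this has conditional probability at most $2\varepsilon_s=2t\varepsilon_0$. The second term has expectation at most $6\varepsilon_0\mu(A)+3/(2t)$.
- The third term has expectation at most $2\int_Ab_s\,d\mu+1/2$.

Now $6(H+1)\varepsilon_0=1/8$ and $3/(2t)+1/2\le2/t\le\mu(A)/32$. Taking expectations in (8) yields

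$$\frac7{16}\mu(A)\le\frac5{32}\mu(A)+2\int_Ab_s\,d\mu,$$

which proves (4). Together with property 4, this gives

$$S(\text{points pending after stage }s)\le40(H+1)M(2^{-s}).\tag{9}$$

**Step 4: checking Definition 3.** Take $m=n/(1024\Lambda)$.

*Load.* A cell selected at level $j$ has

$$p_U\le t_U+t_U\sqrt{mS(U^\circ)}\le\min\{1,2^{1-j}\}+2^{-j-1}\le3\cdot2^{-j}.$$

Each point lies in at most one selected cell per level. Summing $\min\{1,2^{1-j}\}+2^{-j-1}$ over $j$ gives at most 4.

*Noise.* Fix $t$, and let $s$ be least with $2^{-s}<t$. Every core with $t_U<t$ was pending after stage $s$. By (9), these cores have total $S$-mass at most $40(H+1)M(t)$.

*Cost.* The term $\operatorname{cut}(D_0)$ and the vicinities split by $D_0$ contribute at most $4B$. For $V\subseteq D_0$, we claim

$$\min\Big\{1,\sum_{U\text{ splits }V}p_U\Big\}\le3\kappa\sum_j2^{-j}\mathbb 1\{V\text{ meets two level-}j\text{ cells}\}.$$

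With $|V|$ in place of $\kappa$, this holds because at most $|V|$ cells per level meet $V$. If $\gamma>0$, choose $s$ with $2^{-s}\in[\gamma/2,\gamma)$. By (9), no selection occurs after stage $s$. Every level used thus satisfies $1\le2\cdot2^{-j}/\gamma$, which proves the claim with $1/\gamma$ in place of $\kappa$.

By property 3, the total cost is at most $4B+30\kappa(H+1)k_0B\le C\kappa B\ln^3n$. ∎

### A.3 Proof of Lemma 2

Let $\epsilon=t/a$. If $\epsilon\ge1/K$, take $\lambda=\pm t$ with equal probabilities.

Otherwise, let $x_i=\cos(i\pi/K)$ for $0\le i\le(K-1)/2$. These numbers are at least $\sin(\pi/(2K))\ge1/K>\epsilon$. By Lagrange interpolation, every odd polynomial $g$ of degree at most $K$ satisfies

$$g(\epsilon)=\sum_ic_i\,g(x_i),\qquad c_i=\frac{\epsilon}{x_i}\prod_{j\ne i}\frac{x_j^2-\epsilon^2}{x_j^2-x_i^2}.$$

The $c_i$ alternate in sign, as do the values $T_K(x_i)=(-1)^i$ of the Chebyshev polynomial. Hence

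$$\sum_i|c_i|=|T_K(\epsilon)|=|\sin(K\arcsin\epsilon)|\le K\epsilon.$$

Let $\lambda$ have the law proportional to $\delta_t+\sum_i|c_i|\,\delta_{-a x_i\operatorname{sign}c_i}$. Its odd moments up to order $K$ vanish by the interpolation identity. Also, $t\le|\lambda|\le a$, $\Pr(\lambda\ne t)\le K\epsilon$, and $\mathbb E|\lambda|\le t+aK\epsilon$. ∎

### A.4 Proof of the Lower Bound in Theorem 2

Choose an odd $K=O(\ln n)$ with $\sum_{k>K}8^k/k!\le(100n)^{-2}$. Set $m=(160(K+1))^2n$. Take an $(m,B/(20K),M)$-mask of $D$ and write $\mu_U=\mu(U^\circ)$. We show that $R(B,M)\ge Q_X(D)/3$.

**The prior.** Independently for each $U$, draw $\lambda_U$ from Lemma 2 with $t=t_U$ and $a=(1+\mu_U)^{-1/2}$. Draw an independent uniform sign $\xi$. Set $f=1$ outside $D$, and

$$f=\xi\,\lambda_U\prod_{U'\supsetneq U}\operatorname{sign}\lambda_{U'}\quad\text{on }U^\circ.$$

The noise condition always holds, because $|f|\ge t_U$ on $U^\circ$.

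A vicinity split by $\sigma_f$ is split by $D$ or by some $U$ with $\lambda_U<0$. Since $\Pr(\lambda_U<0)\le Kp_U$, we have $\mathbb E\operatorname{cut}(\sigma_f)\le B/20$. Thus $f\in\mathcal F(B,M)$ with probability at least $0.95$.

**One core.** Replace the sample sizes by independent Poisson variables with means $8n_P$ and $8n_Q$. Given $f$, the data on different cores are then independent. Let $\mathsf M_U^\pm$ be the law of the data on $U^\circ$ when $f=\pm\lambda_U$ there, averaged over $\lambda_U$. We claim that

$$\mathrm{TV}(\mathsf M_U^+,\mathsf M_U^-)\le\mu_U/(100n).\tag{10}$$

For symmetric $\lambda_U$, the two laws coincide. Otherwise, let $L_\lambda=\prod_{X_i\in U^\circ}(1+\lambda Y_i)$ be the likelihood ratio against uniformly random labels. Under such labels, $\mathbb E_0L_\lambda L_{\lambda'}=e^{8\mu_U\lambda\lambda'}$. By Cauchy–Schwarz,

$$4\,\mathrm{TV}^2\le\sum_k\frac{(8\mu_U)^k}{k!}\big(\mathbb E\lambda_U^k-\mathbb E(-\lambda_U)^k\big)^2\le4\sum_{k>K}\frac{8^k}{k!}\Big(\frac{\mu_U}{1+\mu_U}\Big)^k\le\frac{4\mu_U^2}{(100n)^2}.$$

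**One test point.** Fix $x\in D$ and reveal $\lambda_U$ for every $U\ni x$. Predicting $\sigma_f(x)$ is then equivalent to predicting $\xi$.

Process the members not containing $x$ in increasing order of inclusion. For each, replace the data on its core by an independent draw from $\mathsf M_U^+$. When $U$ is reached, $\lambda_U$ affects only the data on $U^\circ$, whose law given the other variables is $\mathsf M_U^+$ or $\mathsf M_U^-$. By (10), all replacements together change the data law by at most $0.01$ in total variation, for either value of $\xi$.

After the replacements, only the cores of members containing $x$ depend on $\xi$. On these cores, the Hellinger affinity between $\xi=1$ and $\xi=-1$ is

$$\exp\Big(-8\sum_{U\ni x}\mu_U\big(1-\sqrt{1-\lambda_U^2}\big)\Big)\ge\exp\Big(-8\sum_{U\ni x}\mu_U\lambda_U^2\Big).$$

Their total variation distance is therefore at most $4\sum_{U\ni x}|\lambda_U|\sqrt{\mu_U}$. By Lemma 2 and the load condition, this has expectation at most $16(K+1)\sqrt{n/m}=0.1$. Hence every learner errs at $x$ with prior probability at least $(1-0.12)/2=0.44$.

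**Returning to fixed sample sizes.** By the Chernoff bound, the Poisson samples contain the required $n_P$ and $n_Q$ examples except with probability at most $16e^{-7}<0.02$. Run a learner of worst-case risk $r$ on those examples. Its prior expected loss on $D$ is at most $r+(0.05+0.02)Q_X(D)$ and at least $0.44\,Q_X(D)$. Thus $r\ge Q_X(D)/3$. ∎

### A.5 Proof of Theorem 3

Extend $\sigma=\sigma_f$ to the tree as in (2).

**The votes.** Fix $u$ with $w_u>0$, and assume by symmetry that $\sigma_u=1$. Write $\mu_v=\mu(A_u\cap U_v)$. The greedy choice ensures that every proper descendant satisfies

$$\mu_v/p(\mu_v)\le c_v\,\mu_u/w_u.\tag{11}$$

Let $\mathcal C$ be the topmost descendants labeled $-1$. Couple the labels $Y_i$ observed in $A_u$ with independent labels $Y_i'$ of conditional mean $\gamma$, so that $Y_i\ge Y_i'$ outside $\bigcup_{v\in\mathcal C}U_v$.

For large $C_0$, Bernstein's inequality and a union bound give the following for all $u$, with probability at least $1-\delta$.

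- If $\mu_v\ge1$, the sum of the $Y'_i$ in $A_u\cap U_v$ is within $C_0\ell\sqrt{\mu_v}$ of $\gamma\mu_v$. In particular, the primed vote is never clipped.
- The union of the sets $A_u\cap U_v$ with $v\in\mathcal C$ and $\mu_v<1$ receives at most twice its $\mu$-mass plus $C_0\ell$ examples.

Clipping is monotone and 1-Lipschitz. Comparing with the primed vote and using $\mu_u>k$, the actual vote is at least

$$\frac{\gamma\mu_u}2-2\sum_{v\in\mathcal C,\ \mu_v\ge1}\theta_v-4\sum_{v\in\mathcal C,\ \mu_v<1}\mu_v.$$

Since $\gamma y/p(y)=\max\{\gamma y,\ y/\sqrt{1+y}\}$, each subtracted term is at most $C\ell\gamma\mu_v/p(\mu_v)$. By (11), a wrong vote therefore implies $w_u\le C\ell\sum_{v\in\mathcal C}c_v$. Votes at leaves are correct, because $\mathcal C$ is then empty.

**The error set.** Each tree edge lies below at most $h$ nodes. The objective at $\sigma$ is thus at most $C\ell h\,c_T(\sigma)$. Let $\mathcal D$ be the set of nodes where $\hat\sigma\ne\sigma$, let $D$ be its set of leaves, and let $c_T(\mathcal D)$ be its boundary weight. Optimality of $\hat\sigma$ gives

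$$c_T(\mathcal D)+\sum_{u\in\mathcal D}w_u\le C\ell^5\operatorname{cut}(\sigma).$$

Also, $\operatorname{cut}(D)\le c_T(\mathcal D)$.

**The mask.** Mark the top node of each connected component of $\mathcal D$. Also mark every node removed during the greedy run of some $u\in\mathcal D$. Assign each point of $D$ to its lowest marked ancestor, possibly itself.

For each node $v$ that receives a point, take the member $D\cap U_v$, with $t_U=\gamma$. Its core $E_v$ is the set of points it receives. Such a node belongs to $\mathcal D$, and $E_v$ survives its greedy run, so $\mu(E_v)\le k$. If $v$ was removed in another run, then $E_v$ is contained in the set removed at that step.

Let $A_1,A_2,\dots$ be the successive sets in the run of $u$. The costs $p(\mu(A_i\cap U_v))c_v$ of its steps sum to at most

$$w_u\sum_i\frac{\mu(A_i)-\mu(A_{i+1})}{\mu(A_i)}\le w_u(1+\ln n).$$

Consequently, both $\operatorname{cut}(D)$ and $\sum_vp(\mu(E_v))c_v$ are at most $B':=C\ell^6\operatorname{cut}(\sigma)$.

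Take $m=n/(6C_0\ell h)^2$, so that $p_U\le\gamma+1/h$. If $h\gamma\le3$, the family has load at most 4 and cost at most $3B'$. Otherwise, use the disjoint sets $E_v$ as the members. Since $p\ge\gamma>1/h$, this family has load at most 2 and cost at most $(2+h)B'$. In both cases, $D$ has the required mask. ∎

### A.6 Proof of Proposition 2

(a) A disjoint family with $t_U=\gamma$ and $S(U)\le1/(\gamma^2m)$ has $p_U\le\sqrt2$. Its cost is at most twice the weight of the vicinities it splits. This gives the left inequality.

Conversely, take a mask of $D$ and delete the members with $t_U<\gamma$. Their cores are $S$-null. The new cores and a null remainder partition $D$ into sets of $S$-mass at most $16/(\gamma^2m)$. A vicinity split by one of these sets is split by $D$ or by a remaining member. It therefore contributes at least $\gamma$ per unit weight to the cost.

(b) If $x\in U_j$ and $V(x)$ is not split, then $V(x)\subseteq U_j$, so $S(V(x))\le\epsilon$. Apply Markov's inequality to $1/S(V(X))$.

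(c) Let $D=\bigcup_jU_j$, and let $A$ include each $U_j$ independently with probability $1/2$. Then $\operatorname{cut}(A)\le B$. If $S(G_i)\ge2\epsilon$, then

$$W_i(U_j^c)\ge\frac{S(G_i)}4\ge\frac{W_i(\mathcal X)}{2(1+a)}.$$

For such $i$,

$$\mathbb E\min\{W_i(A),W_i(A^c)\}\ge\frac{\mathbb E\,W_i(A)W_i(A^c)}{W_i(\mathcal X)}\ge\frac{\sum_jW_i(U_j)W_i(U_j^c)}{4W_i(\mathcal X)}\ge\frac{W_i(D)}{8(1+a)}.$$

Sum over these $i$ and use $Q_X(D\cap G_i)\le2W_i(D)$. ∎

### A.7 Proof of Proposition 1

Use the uniform distribution on $\{-1,1\}^d$ and give each edge weight $2^{1-d}$. Every coordinate function has cut 1. Choose the coordinate uniformly at random. As $d\to\infty$, the conditional law of the labels of $n+1$ random points, given those points, tends to the uniform law. The Bayes risk thus tends to $1/2$.

The edge-isoperimetric inequality for the hypercube states that $\operatorname{cut}(U)\ge2S(U)\log_2(1/S(U))$. An edge is split by at most two members of a disjoint family. Hence $\Phi(\epsilon,B)\le B/\log_2(1/\epsilon)$, and Proposition 2(a) finishes the proof. ∎

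### A.8 Proof of Proposition 3

Let $W$ be uniform on the whole grid or on a corner cube. The grid isoperimetric inequality (Bollobás and Leader, 1991) gives $\operatorname{cut}(U)\ge cW(U)^{1-1/d}$ whenever $W(U)\le1/2$.

Take a mask of $D$. Suppose that $S\ge aW$ on some $D'\subseteq D$, and that every core meeting $D'$ has $t_U\ge t$. Then

$$W(D')\le\frac{16}{t^2am}+\frac{CB}{t(am)^{1/d}}.\tag{12}$$

To see this, put $v_U=W(U^\circ\cap D')$. Members with $W(U)>1/2$ form a chain, so the load condition gives $\sum t\sqrt{amv_U}\le4$ over them. This yields the first term.

For any other member, $p_U\ge t(amv_U)^{1/d}$, and so $p_U\operatorname{cut}(U)\ge ct(am)^{1/d}v_U$. For pairwise vicinities, the load and cost conditions imply $\sum_Up_U\operatorname{cut}(U)\le8B$. This yields the second term.

(a) Apply (12) with $W=S$, $a=1$ and $t=\gamma$, discarding null cores. For $m\ge Cm^*$, it gives $S(D)\le1/2$. Thus $D$ misses a constant fraction of the grid. Since $\operatorname{cut}(D)\le B$, isoperimetry gives $Q_X(D)\le CB^{d/(d-1)}$.

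For the converse, take all $t_U=\gamma$. If $m\le\gamma^{-2}$, then $\{\mathcal X\}$ is a mask. If $m\le c(B/\gamma)^d$, add to this family a partition of the source cube into boxes of $S$-mass at most $1/m$, with total perimeter $O(m^{1/d})$. The cost is $O(\gamma m^{1/d})\le B$.

(b) Put $e=d+\tau+d(1+\tau)/\beta$, and suppose $Q_X(D)=4u$. On $\{x_1>u\}$, we have $S\ge aQ_X$ with $a=cu^\tau\le1$. Set $t=(au/C_\beta)^{1/\beta}$.

Remove from $D$ the set $\{x_1\le u\}$ and all cores with $t_U<t$. The remainder has target mass at least $2u$. By (12), $u\le C'm^{-1/e}$ for $m\ge1$, where $C'$ grows at most polynomially in $B$ and $C_\beta$.

Conversely, let $u=m^{-1/e}$ and $D=\mathcal X\cap\big((0,u]\times(0,w]^{d-1}\big)$, where $u\le w\le1$. Put $t=Cu^{(1+\tau)/\beta}$, so that $S(D)\le C_\beta t^\beta$. For large $m$, partition $D$ into boxes with sides of order $tu$ and set $t_U=t$.

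Each box has $mS(U)=O(1)$, so $p_U=O(t)$, and the total cost is $O(w^{d-1})$. Choosing $w^{d-1}=c\min\{B,1\}$ gives $\Delta\ge c\min\{B,1\}\,m^{-1/e}$, provided $u\le w$. This proviso holds for large $n$ at the parameters of Theorem 2, which now gives the stated rate. ∎
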